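# A Short Proof of Tree Recovery for Spectral Unsupervised Parsing

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the recovery guarantee for Algorithm 1 of Parikh, Cohen and Xing (2014), Theorem 1 of their supplement. Their proof, the only one we know, follows Zhou et al. (2010). It bounds the random denominator of the covariance estimator, conditions on that bound, and treats the numerator entry by entry. We replace all of this by one application of Markov's inequality. The only outside result needed is Weyl's inequality.

The resulting bound has explicit constants and improves the factor $\nu^{-2}$ to $\nu^{-1}$. The printed theorem does need corrections: its unspecified constant $C_5$ cannot be universal, and its bandwidth must be capped. We prove the corrected theorem for the unchanged algorithm in §§1–3. The examples in §4, which the proof does not use, show that the corrections are forced.

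## 1 Path Additivity

Given a tag sequence $x$ of length $\ell(x)$, the model is a directed tree graphical model with undirected shape $u(x)$. Its leaves carry word vectors $w_j$ from a bounded set $W\subset\mathbb R^p$, and its other nodes carry hidden vectors in $\mathbb R^m$. Write $v_i$ for the vector at node $i$, and $\Sigma_x(i,k)=\mathbb E[v_iv_k^\top\mid x]$.

**Assumption 1** (Parikh et al., 2014). *The conditional mean of each child is a matrix of rank $m$ times its parent, and $\Sigma_x(j,j)$ is invertible for every hidden node $j$.*

Let $\Lambda_m$ denote the product of the $m$ largest singular values. Put $\Lambda_{ik}=\Lambda_m(\Sigma_x(i,k))$ and
$$d(i,k)=-\log\Lambda_{ik}+\tfrac12\log\Lambda_{ii}+\tfrac12\log\Lambda_{kk}.\tag{1}$$
The additivity of such distances goes back to Song et al. (2011) and Anandkumar et al. (2011). One computation covers paths of every length and orientation.

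**Lemma 1.** *Every $\Lambda_{ik}$ is positive, and $d(i,k)=d(i,j)+d(j,k)$ whenever $j$ is interior to the path from $i$ to $k$.*

*Proof.* We have $\Lambda_m(PQ)=\Lambda_m(P)\Lambda_m(Q)$ when the inner dimension is $m$, since QR factorizations of $P$ and $Q^\top$ reduce this to multiplicativity of $|\det|$.

As $j$ has at most one parent, one endpoint, say $i$, descends from $j$. So $\mathbb E[v_i\mid v_j,v_k,x]=Gv_j$ for some matrix $G$. Then $\Sigma_x(i,k)=G\Sigma_x(j,k)$ and $\Sigma_x(i,j)=G\Sigma_x(j,j)$, which gives
$$\Lambda_{ik}\Lambda_{jj}=\Lambda_{ij}\Lambda_{jk}.$$
Positivity holds on edges by Assumption 1, and this identity extends it to all $i\ne k$. It holds for $i=k$ because $\ker\Sigma_x(i,i)\subseteq\ker\Sigma_x(i',i)$ for any node $i'$. Taking logarithms gives additivity. □

## 2 Theoretical Guarantees For Tree Recovery

Fix $x$ and write $\ell=\ell(x)$. All matrix norms are Frobenius norms.

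Algorithm 1 receives $N\ge1$ independent examples $(w^{(i)},x^{(i)})$ from the model. For word positions $j,k$ of $x$, the theoretical kernel with bandwidth $\gamma$ (Eq. 30 of the supplement) accepts the following pairs from a tag sequence $x'$:
$$I_{jk}(x')=\{(j',k')\in[\ell(x')]^2:\ \|\Sigma_{x'}(j',k')-\Sigma_x(j,k)\|\le\gamma\}.$$
The estimate $\widehat\Sigma_x(j,k)$ is the average of $w^{(i)}_{j'}w^{(i)\top}_{k'}$ over all accepted pairs in the sample. Substituting these estimates into (1) gives $\hat d$.

The candidate set $\mathcal U$ consists of binary trees on the $\ell$ words, each with fewer than $2\ell$ edges. As in the original, the top bracket is taken to be correct, so $u(x)\in\mathcal U$. The cost $c(u)$ is the sum of the following edge lengths:

- **leaf edge** at word $j$: $\ \frac12\big(d(j,a)+d(j,a')-d(a,a')\big)$;
- **internal edge:** $\ \frac14\big(d(a,g)+d(a,g')+d(a',g)+d(a',g')\big)-\frac12\big(d(a,a')+d(g,g')\big)$.

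Here $a,a'$ are words in the two branches at one end of the edge, and $g,g'$ are words in the two branches at the other end. Any fixed choice of these words, or average over choices, is allowed. The algorithm returns a minimizer $\hat u$ of the cost $\hat c$ computed from $\hat d$. An undefined estimate counts as a failure.

Let $\sigma_r$ denote the $r$th largest singular value, and let $x'$ be a random tag sequence. The original theorem uses the quantities
$$\sigma=\min_{j,k\in[\ell]}\sigma_m(\Sigma_x(j,k)),\qquad
\nu=\min_{j,k\in[\ell]}\mathbb E\,\frac{|I_{jk}(x')|}{\ell(x')^2},\qquad
\triangle=\min_{u\in\mathcal U\setminus\{u(x)\}}\frac{c(u)-c(u(x))}{8\ell}.$$
The supplement prints the difference in $\triangle$ with the opposite sign. Lemma 1 gives $\sigma>0$. We assume $\triangle,\nu>0$, as the original must for its bandwidth to be positive and its sample bound finite.

Two more quantities make the constants explicit:

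- $\Phi$ is the diameter of $\{vw^\top:v,w\in W\}$. For embeddings in the unit ball, $\Phi\le2$.
- $\kappa=b/\ell_{\min}^2$, where $b$ is the largest possible value of $|I_{jk}(x')|$ and $\ell_{\min}$ is the shortest possible sentence length. Thus $\kappa\le(\ell_{\max}/\ell_{\min})^2$.

**Lemma 2.** *For every $\gamma>0$ and $j,k\in[\ell]$, the estimate $\widehat\Sigma_x(j,k)$ is defined and within $2\gamma$ of $\Sigma_x(j,k)$, except with probability at most*
$$2\exp\left(-\frac{N\nu\gamma^2}{4\kappa\Phi^2}\right).$$

**Theorem 1.** *Let $0<\delta<1$ and $\gamma=\min\left(\frac{\triangle\sigma}{8m},\frac\sigma4\right)$. If*
$$N\ \ge\ \frac{256\,\kappa\,m^2\,\Phi^2\,\log(2\ell^2/\delta)}{\min(\sigma^2\triangle^2,\sigma^2)\,\nu},\tag{2}$$
*then $\hat u=u(x)$ with probability at least $1-\delta$.*

The deduction from Lemma 2 is a condensed form of the perturbation argument of Parikh et al. (2014). It uses Weyl's inequality, $|\sigma_r(P)-\sigma_r(Q)|\le\|P-Q\|$ for matrices of equal size (Horn and Johnson, 2013, §7.3).

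*Proof.* Condition (2) implies $N\nu\gamma^2\ge4\kappa\Phi^2\log(2\ell^2/\delta)$. By Lemma 2 and a union bound, all $\ell^2$ estimates have error at most $2\gamma$ with probability at least $1-\delta$.

On this event, each of their top $m$ singular values has relative error at most $2\gamma/\sigma\le\frac12$. Since $|\log(1+t)|\le2|t|$ for $|t|\le\frac12$, each $\log\Lambda_{jk}$ has error at most $4m\gamma/\sigma\le\triangle/2$.

The absolute values of the coefficients sum to at most $2$, both in (1) and in each edge formula. So every edge length has error at most $2\triangle$, and every cost has error less than $4\ell\triangle$. Each wrong tree costs at least $8\ell\triangle$ more than $u(x)$, so $u(x)$ is the unique minimizer of $\hat c$. □

**Relation to the printed theorem.** The supplement takes $\gamma=\triangle\sigma/(C_4m)$ and requires
$$N\ \ge\ \frac{C_5\,m^2\phi^2\log(C_2p^2\ell^2/\delta)}{\min(\sigma^2\triangle^2,\sigma^2)\,\nu^2},\tag{3}$$
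where $\phi$ is the range of the entries of the word vectors. Because $\nu\le1$, condition (3) implies (2) when
$$C_2=2,\qquad C_5=256\,\kappa\,(\Phi/\phi)^2.$$
If entries have magnitude at most $B$ and sentences have at most $L$ words, then $\Phi\le2pB\phi$ and $\kappa\le L^2$. So $C_5=(32pBL)^2$ serves for all such models, and for all $x$ and $\delta$.

Our bandwidth is the printed one with $C_4=8$, except that it is capped when $\triangle>2m$. Section 4 shows that neither factor in $C_5$, nor the cap, can be dropped.

## 3 Lemma Proofs

We keep the random denominator inside the exponent and average over it last. Samples with few accepted pairs, or none, then need no separate treatment. This way of handling a ratio is in the spirit of de la Peña (1999).

*Proof of Lemma 2.* All outer products of words, with their averages and expectations, lie in one closed convex set of diameter $\Phi$. If $\gamma\ge\Phi$, every pair is therefore accepted and the error is at most $\gamma$. So assume $\gamma<\Phi$.

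Collect the noise sentence by sentence. Let $n_i=|I_{jk}(x^{(i)})|$ and
$$Z_i=\sum_{(j',k')\in I_{jk}(x^{(i)})}\Big(w^{(i)}_{j'}w^{(i)\top}_{k'}-\Sigma_{x^{(i)}}(j',k')\Big),\qquad S=\sum_iZ_i,\qquad n=\sum_in_i.$$
If $\|S\|<\gamma n$, then $n>0$, and the definition of the kernel gives
$$\|\widehat\Sigma_x(j,k)-\Sigma_x(j,k)\|\le\|S\|/n+\gamma\le2\gamma.$$
It remains to bound the probability that $\|S\|\ge\gamma n$.

Given the tag sequences, the $Z_i$ are independent and centered, with $\|Z_i\|\le\Phi n_i$. Also $\sum_in_i^2\le bn$. Put $\lambda=\gamma/(b\Phi^2)$. Markov's inequality for $\cosh\|\lambda S\|$, with Utility Lemma 1 below, gives
$$P\big(\|S\|\ge\gamma n\mid\text{tags}\big)\le2e^{-\lambda\gamma n}\,e^{\lambda^2\Phi^2bn/2}=2\prod_{i=1}^Ne^{-\lambda\gamma n_i/2}.$$
The $n_i$ are independent and identically distributed, and $\lambda\gamma n_i\le1$. Averaging over the tags and using $e^{-t}\le1-t/2$ on $[0,1]$,
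$$P\big(\|S\|\ge\gamma n\big)\le2\Big(1-\frac{\lambda\gamma\,\mathbb En_1}{4}\Big)^N\le2\exp\Big(-\frac{N\gamma^2\,\mathbb En_1}{4b\Phi^2}\Big).$$
Finally, $\mathbb En_1\ge\ell_{\min}^2\nu=b\nu/\kappa$. □

*Remark.* Suppose the estimator is changed to weight each pair of sentence $i$ by $\ell(x^{(i)})^{-2}$. The same proof applies to the weighted $Z_i$ and $n_i$, with $b=1$ and $\mathbb En_1\ge\nu$. For that variant, Theorem 1 holds with $\kappa=1$ for every distribution of sentence lengths.

### Helper Lemma

The following bound, and the idea of using the hyperbolic cosine of the norm, can be found in Pinelis (1994). We include a direct proof.

**Utility Lemma 1.** *If $Z_1,\dots,Z_N$ are independent centered random vectors in a Euclidean space and $\|Z_i\|\le r_i$, then*
$$\mathbb E\cosh\Big\|\sum_iZ_i\Big\|\le\exp\Big(\tfrac12\sum_ir_i^2\Big).$$

*Proof.* For a fixed vector $a$, we have $\|a+Z_i\|^2\le\|a\|^2+r_i^2+2\langle a,Z_i\rangle$. The right side lies in the interval with endpoints $(\|a\|\pm r_i)^2$, and its mean is the midpoint. The function $\cosh\sqrt t=\sum_qt^q/(2q)!$ is increasing and convex for $t\ge0$. Bounding it by its chord gives
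$$\mathbb E\cosh\|a+Z_i\|\le\tfrac12\cosh(\|a\|-r_i)+\tfrac12\cosh(\|a\|+r_i)=\cosh\|a\|\,\cosh r_i.$$
By independence we can remove the summands one at a time, and $\cosh r\le e^{r^2/2}$. □

This completes the proof of Theorem 1.

## 4 Necessity Of The Corrections

The original proof drops a dimension factor in passing from entries to matrix norms. It also treats the pairs within a sentence as independent, and it applies its perturbation lemma without ensuring that the bias is below $\sigma$. Each gap leads to a counterexample to the printed statement, for any fixed $C_2,C_4,C_5$.

All three examples have $m=1$ and a tag sequence $x$ with four words. A hidden uniform sign $z$ has children $s_1,s_2,z'$, and $z'$ has children $s_3,s_4$. Each child is its parent times an independent sign, whose mean is $a_j$ for $s_j$ and $\rho\in(0,1)$ for $z'$.

The candidates are the two projective trees $12|34$ and $14|23$, with edge lengths averaged over the choices of words. Summing the edge formulas gives
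$$c(14|23)-c(12|34)=\frac14\log\frac{\Lambda_{12}\Lambda_{34}}{\Lambda_{14}\Lambda_{23}},$$
and likewise for the estimates. Thus $\triangle=\frac1{64}\log(1/\rho)$, and the algorithm fails when $\widehat\Lambda_{12}\widehat\Lambda_{34}<\widehat\Lambda_{14}\widehat\Lambda_{23}$.

In Examples 1 and 2, take $a=(\frac12,\frac13,\frac15,\frac17)$. Fix $\rho$ so close to $1$ that, for $j\ne k$, the printed bandwidth gives $I_{jk}(x)=\{(j,k),(k,j)\}$.

**Example 1 ($\Phi$ cannot be replaced by $\phi$).** Let every sentence have tags $x$. Let $w_j=(s_j,\xi_j,\dots,\xi_j)\in\mathbb R^p$, where the $\xi_j$ are fresh independent uniform signs. Then $\phi=2$, and $\sigma,\triangle,\nu,\kappa$ do not depend on $p$. So (3) asks for $O(\log p)$ examples.

Put $g_{jk}=N^{-1/2}\sum_i\xi^{(i)}_j\xi^{(i)}_k$. Separating off the first row and column of $\widehat\Sigma_x(j,k)$ gives, for $j\ne k$,
$$\widehat\Lambda_{jk}=\frac{p-1}{\sqrt N}\,|g_{jk}|+O_P\big(1+\sqrt{p/N}\big).$$
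By the central limit theorem, $g_{12},g_{34},g_{14},g_{23}$ converge jointly to independent standard normals. If $N\to\infty$ with $N=o(p^2)$, the failure probability therefore tends to $\frac12$. Here $\Phi=2p$, so the factor $\Phi^2$ in (2) has the right order.

**Example 2 ($\kappa$ cannot be dropped).** Let $w_j=s_j$. With probability $1/N$, a training sentence instead has $M\ge4$ words, and all its nodes equal one variable $y\in\{0,1\}$ of mean $\frac16=\Sigma_x(1,2)$. All $M^2$ pairs of such a sentence are accepted for $(1,2)$, and none for $(3,4)$, $(1,4)$ or $(2,3)$.

With probability tending to $5/(6e)$, the sample contains exactly one such sentence, and it has $y=0$. Then $\widehat\Lambda_{12}\le2N/M^2$, while the other three estimates converge to positive limits. So the failure probability stays bounded away from zero if $N\to\infty$ with $N=o(M^2)$. Yet the right side of (3) stays bounded. Here $\kappa=M^2/16$, so the linear dependence on $\kappa$ is needed.

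With unbounded lengths, the algorithm can even be inconsistent in a single fixed model. Give such sentences length $M_r=2^{3^r}$ with probability $1/M_r$, for each $r\ge1$. At $N=M_r$, with probability tending to $5/(6e)$, the longest sentence is unique, has length $M_r$ and has $y=0$. Then $\widehat\Lambda_{12}\le NM_{r-1}^2/M_r^2\to0$.

**Example 3 (the bandwidth needs a cap).** Let $w_j=s_j$ and $a=(\frac\rho2,\frac\rho2,1,1)$. Then $\Sigma_x(1,2)=\sigma=\rho^2/4$, the moments across the middle edge equal $2\sigma$, and $\Sigma_x(3,4)=1$. For small $\rho$, the printed bandwidth satisfies $\sigma<\gamma<\frac14$.

Add a second tag sequence $x'$ of the same form, with parameters $\rho'=1$ and $a'=(\sigma-\gamma,1,1,1)$. Choose the probabilities of the two sequences so that
$$18\sigma\,P(x)=6(\gamma-\sigma)\,P(x').$$
For $(1,2)$, the kernel accepts ten pairs of $x$, whose moments sum to $18\sigma$. It also accepts six pairs of $x'$, each with moment $\sigma-\gamma$. Hence $\widehat\Lambda_{12}\to0$.

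For $(1,4)$ and $(2,3)$, it accepts only the ten pairs of $x$, so both estimates tend to $9\sigma/5$. Since $\widehat\Lambda_{34}=1$, the failure probability tends to $1$ as $N\to\infty$.
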